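\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,algorithm,algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\TB}{\boldsymbol{\Theta}}
\newcommand{\tb}{\boldsymbol{\theta}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\Up}{\mathsf{Up}}
\newcommand{\Down}{\mathsf{Down}}
\newcommand{\Life}{\mathsf{Life}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{A Coding Theorem for Multi-task Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
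\maketitle

\begin{abstract}
Guarantees for multi-task reinforcement learning (RL) typically multiply the exploration complexity of one task by the entropy of a joint model class. We prove a matching converse, with the sharp leading constant, for every class of finite-horizon decision processes with finitely many observations and actions, Markovian or not. Over joint classes of entropy $\beta$, the worst-case minimax risk of transferring from $N$ source tasks equals, up to lower-order terms, an explicit single-task function of $\beta/N$. This gives the exact entropy threshold below which transfer is guaranteed to help. The same function determines, within a factor of two, how many episodes per task joint learning requires. For tasks that arrive one at a time we determine the minimax regret: the upper bound given by the Kullback--Leibler decision-estimation coefficient is attained with leading constant one. As applications, we obtain the asymptotic risk $\sqrt{(A-1)S\beta/(2kN)}$ for $N$ tabular Markov decision processes with $k$ episodes each, and the asymptotic regret $\sqrt{(A-1)N\log M/2}$ for $A$-armed bandits with $M$ experts. The converse rests on a random joint class. No adaptive learner, even one that knows this class, does better on it than on independent tasks until it has gathered almost $\beta$ nats.
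\end{abstract}

\section{Introduction}

Multi-task reinforcement learning (RL) pools experience across related decision problems. For Markov decision processes (MDPs), the gain has been quantified under particular forms of sharing, most often a common representation \citep{cheng,agarwal23}. \citet{huang} proposed a description that does not depend on the form of sharing and applies to non-Markovian tasks. The $N$ unknown models lie in a known \emph{joint model class}, and the logarithm $\beta$ of its bracketing number measures how much freedom they have together. For well-conditioned predictive state representations (PSRs), their bound on the average suboptimality after $k$ episodes per task is $\tilde O(\sqrt{d\beta/(kN)})$, where $d$ is polynomial in the parameters of one task. They conclude that sharing is beneficial when $\beta/N$ is below the entropy of a single task.

That conclusion compares two upper bounds. It leaves open whether the product $d\beta$ is necessary, where the true threshold for a benefit lies, and what happens without well-conditioning. These are parts of one question:
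\begin{center}
\textit{Exactly how much does a joint model class of entropy $\beta$ guarantee?}
\end{center}
There are two obstacles. First, \textit{general lower bounds capture exploration or entropy, but not their product}. The usual remedy divides the tasks into independent groups, each sharing one hard instance. This pays the full entropy of the instance for every group, and so loses a factor that depends on the class. Second, \textit{a learner can accept a loss on one task to gain information about the others}. A distribution that is hard for a cautious learner may then be easy for one that explores early.

Our contributions are as follows.
\begin{enumerate}
\item For the first obstacle, we treat the joint class as a random code. We show that it imitates independent tasks for all adaptive learners at once (Lemma~\ref{lem:code}). No rank or observability condition is needed.
\item We give a single-task formula for the worst-case risk. It is exact to leading order for downstream transfer (Theorem~\ref{thm:down}) and locates the threshold for a guaranteed benefit (Corollary~\ref{cor:threshold}). For upstream learning it gives the number of episodes per task within a factor of two. For fine brackets, it also gives the upstream risk to leading order when that risk is large compared with $\beta/N$ (Theorem~\ref{thm:up}).
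\item For the second obstacle, we construct an adversary that adjusts the price of information as tasks arrive. This determines the minimax regret to leading order at every rate $\beta/N$ (Theorem~\ref{thm:life}).
\item We evaluate the formulas for tabular MDPs, bandits with expert advice, and a partially observed problem with costly inspection.
\end{enumerate}
The general upper bounds use known arguments. What is new is the converses and the sharp rates that follow from them. All results concern the hardest joint class of a given entropy, and none concerns running time.

\section{Related Work}

\textbf{Information-based upper bounds.} Balancing loss against mutual information is due to \citet{rvr16,rvr18}. \citet{bubeck} transferred such bounds to the worst case by minimax duality, and \citet{lg} and \citet{xu} gave prior-free algorithms. The decision-estimation coefficient (DEC) of \citet{foster21} gives bounds of this type for general model classes, including contextual ones. \citet{foster22} and \citet{liu} measure information about groups of models, as we do. \citet{chen23} bounded the DEC for stable PSRs.

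\textbf{Lower bounds.} The general lower bounds of \citet{foster21,foster23} lack the entropy factor that appears in their upper bounds. \citet{chen24} added a lower bound through fractional covering, which yields the maximum of two complexities and not their product. \citet{lattimore} showed that an information ratio determines the regret exponent in finite-action partial monitoring. Product-form lower bounds are known for particular bandit problems, often up to a logarithm \citep{agarwal12,eldowa}. For bandits with expert advice \citep{auer}, the order of the regret was settled by \citet{kale}, \citet{ito} and \citet{chase}. We know of no earlier determination of its leading constant. Under full information the constant is due to \citet{cesa}, whose lower bound also uses random experts.

\textbf{Tools.} Lemma~\ref{lem:code} is an interactive form of soft covering \citep{wyner,han}, and uses doubly exponential concentration as in \citet{cuff}. The adversary of Theorem~\ref{thm:life} follows the approachability strategy of \citet{blackwell}, written as a queue in the manner of \citet{neely}.

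\section{Preliminaries}

\textbf{Notations.} Logarithms are natural, $[N]=\{1,\dots,N\}$, and $s_+=\max(s,0)$. We write $I(\cdot\,;\cdot)$ for mutual information. The Hellinger distance is $\mathtt H(p,q)=\|\sqrt p-\sqrt q\|_2$, and it satisfies $\mathtt H^2\le\KL$.

\subsection{The Non-Markovian Decision Making Problem}

Let $\Oc$ and $\Ac$ be finite observation and action sets, with $A=|\Ac|\ge2$. An episode produces a trajectory $\tau\in\Yc=(\Oc\times\Ac)^H$. Let $\Pi$ be the finite set of deterministic history-dependent policies. A model $\theta$ specifies the probability $P_\theta(\tau)$ of the observations in $\tau$ given its actions. Under a policy $\pi$, the trajectory has law $P^\pi_\theta(\tau)=\pi(\tau)P_\theta(\tau)$, where $\pi(\tau)$ indicates that the actions follow $\pi$.

The \emph{base class} $\Theta$ is an arbitrary set of models. A known function $\ell(\theta,\pi)\in[0,1]$ measures loss. Unless stated otherwise it is the suboptimality $\max_{\pi'}V_\theta^{\pi'}-V_\theta^\pi$, where $V_\theta^\pi$ is the mean of a known reward in $[0,1]$.

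A \emph{$k$-episode plan} $\sigma$ is a deterministic single-task learner. It adaptively chooses policies for $k$ episodes, sees $Y\in\Yc^k$, and outputs a policy. These plans form a finite set $\Sigma_k$. We write $\ell(\theta,\sigma)$ for the expected loss of the output.

\subsection{Entropy of the Joint Model Class}

Fix a family of subsets of $\Theta$, called \emph{cells}, whose union is $\Theta$. For a finite pool $\Xc$ of tasks, a \emph{box} is a product $\ub=\prod_{x\in\Xc}u_x$ of cells.

\begin{definition}[Entropy]
The entropy of a joint class $\TB\subseteq\Theta^{\Xc}$ is the logarithm of the least number of boxes that cover it.
\end{definition}

With singleton cells this is $\log|\TB|$. An \emph{$\eta$-bracket} is a set $\{\theta:\underline f\le P_\theta\le\overline f\}$ with $\max_\pi\sum_\tau\pi(\tau)(\overline f-\underline f)(\tau)<\eta$, and we count singletons as $0$-brackets. With $\eta$-brackets as cells, the entropy is the log bracketing number of \citet{huang}. Larger cells leave some parameters free in every task. For instance, a cell can contain all partially observable MDPs with a given transition kernel.

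\subsection{Learning Protocols}

The learner knows $\TB$ and may randomize. The true models are $\tb=(\theta_x)_{x\in\Xc}\in\TB$.

\textbf{Upstream learning.} The pool is $[N]$. The learner runs $k$ episodes on each task, interleaved in any adaptive order. It then outputs a policy for each task and pays their average loss.

\textbf{Downstream learning.} A target and $N$ sources are drawn independently from a known distribution on the pool. The learner runs $k$ episodes on each source in any adaptive order. It then runs a $K$-episode plan on the target, $K\ge0$, and pays the loss of that plan.

\textbf{Lifelong learning.} An adversary presents $N$ distinct tasks one at a time, choosing each as a function of the earlier trajectories. The learner runs a $k$-episode plan on each, never returns to it, and pays the average loss of its plans. Here $\ell(\theta,\sigma)$ may be any function with values in $[0,1]$, such as the average regret of the $k$ episodes.

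We denote by $\Up_k$, $\Down_{k,K}$ and $\Life_k$ the supremum of the minimax expected loss over all admissible pools, sampling distributions and joint classes of entropy at most $\beta$. The \emph{rate} is $R=\beta/N>0$. Only the lower bounds need the following condition.

\begin{assumption}\label{ass}
We have $N\ge2$, $k\ge1$, $\delta\in(0,1/5)$ and
\[
\beta\ge10\,\delta^{-3}B\log N,\qquad\text{where } B=(k+K)H\log(|\Oc||\Ac|)+2\log N .
\]
In the upstream and lifelong protocols we set $K=k$ here.
\end{assumption}

The condition does not involve $\Theta$ or the cells. For fixed $k,K,H,\Oc,\Ac$, it holds with $\delta\to0$ as soon as $\beta/\log^2N\to\infty$.

\subsection{Single-task Loss and Information}

A \emph{prior} $\mu$ is a finitely supported law of a pair $(U,\theta)$, where $U$ is a cell and $\theta\in U$. For a plan $\sigma$ with data $Y$, define
\[
L(\mu,\sigma)=\E_\mu\ell(\theta,\sigma),\quad I(\mu,\sigma)=I(U;Y),\quad
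L_K(\mu)=\min_{\sigma\in\Sigma_K}L(\mu,\sigma),\quad I_k(\mu)=\max_{\sigma\in\Sigma_k}I(\mu,\sigma).
\]
The results are stated through two functions of the rate:
\begin{align}
\Psi_{k,K}(R)&=\inf_{\lambda\ge0}\Big\{\lambda R+\sup_\mu\big[L_K(\mu)-\lambda I_k(\mu)\big]\Big\},\label{eq:Psi}\\
\Lambda_k(R)&=\inf_{\lambda\ge0}\big\{\lambda R+\Phi_k(\lambda)\big\},\qquad
\Phi_k(\lambda)=\sup_\mu\min_{\sigma\in\Sigma_k}\big[L(\mu,\sigma)-\lambda I(\mu,\sigma)\big].\label{eq:Lambda}
\end{align}
Both refer to one task only. The multiplier $\lambda$ is the loss that one nat of information is worth. In \eqref{eq:Psi} separate plans gather information and control loss, while in \eqref{eq:Lambda} one plan must do both.

\section{Upstream Learning over Arbitrary Base Classes}

We give the algorithm in Section~\ref{sec:alg}, the upper and lower bounds in Section~\ref{sec:main}, and examples in Section~\ref{sec:ex}.

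\subsection{Algorithm: Information-Directed Multi-task Learning}\label{sec:alg}

By minimax duality, it suffices to do well against every finitely supported distribution on $\TB$. Algorithm~\ref{alg} takes such a distribution as input.

\begin{algorithm}[ht]
\caption{Information-directed multi-task learning}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a law for $\tb$, and boxes $\ub^1,\dots,\ub^M$ covering $\TB$ with $M\le e^\beta$.
\State Let $J$ denote the unknown index of the first box containing $\tb$.
\For{$n=1,\dots,N$}
\State Take the next task $x_n$. Compute the law $\mu_n$ of $(u^J_{x_n},\theta_{x_n})$ given $x_1,Y_1,\dots,x_{n-1},Y_{n-1},x_n$.
\State Run a plan $\sigma_n$ attaining $I_k(\mu_n)$ on $x_n$, and record its data $Y_n$.\label{line:probe}
\State Run a plan attaining $L_K(\mu_n)$ on $K$ further episodes of $x_n$, and output its policy.\label{line:solve}
\EndFor
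\end{algorithmic}
\end{algorithm}

\textbf{Learning the shared structure} (Line~\ref{line:probe}). These episodes are chosen for what they reveal about the task's cell, and hence about $J$. Over all tasks they reveal at most $\beta$ nats in expectation.

\textbf{Solving the task} (Line~\ref{line:solve}). Consequently $I_k(\mu_n)$ is at most $R$ on average. The value $\Psi_{k,K}(R)$ is the largest average loss compatible with this constraint.

\subsection{Main Theoretical Result}\label{sec:main}

\begin{theorem}\label{thm:up}
For every base class and every family of cells, $\Up_{2k}\le\Psi_{k,k}(R)$. Under Assumption~\ref{ass},
\[
\Up_k\ \ge\ (1-5\delta)\,\Psi_{k,k}(R)-\frac5N .
\]
If the cells are $\eta$-brackets, then also
\[
\Up_k\ \le\ \Psi_{k,0}(R)\ \le\ \Big(\sqrt{\Psi_{k,k}(R)}+\sqrt{R+k\eta}\Big)^2 .
\]
\end{theorem}

\textbf{The guaranteed benefit of multi-task learning.} Let $k^*$ be the least $k\ge1$ with $\Psi_{k,k}(R)\le\epsilon$. Then $2k^*$ episodes per task give risk at most $\epsilon$ for every joint class of rate $R$. For fixed $R$ and large $N$, no $k$ with $1\le k<k^*$ does. For brackets, the bounds on $\Up_k$ itself agree to leading order when $\delta\to0$ and $R+k\eta=o(\Psi_{k,k}(R))$.

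\textbf{The value of joint planning.} The lower bound permits any interleaving of tasks, including the parallel schedule of \citet{huang}, and lets the learner postpone every decision. Algorithm~\ref{alg} accepts tasks in any order and finishes each before seeing the next. In the worst case, the additional freedom is therefore worth at most a factor of two in episodes.

\subsection{Examples in Upstream Learning}\label{sec:ex}

The proofs for all examples are in Appendix~\ref{app:ex}.

\begin{example}[Stable PSRs]\label{ex:psr}
Let $\Theta$ consist of PSRs of rank at most $r$ that are B-stable with parameter $\Lambda_{\mathsf B}$, in the setting of \citet{chen23}. Suppose that they have common core tests with at most $Q_A$ action sequences per step. With $\eta$-brackets as cells,
\[
\Psi_{k,k}(R)\le4\sqrt{d\,(R/k+\eta)},\qquad d=O(rAQ_A\Lambda_{\mathsf B}^2H^2).
\]
This has the form of the bound of \citet{huang}, without logarithmic factors.
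\end{example}

\begin{example}[Tabular MDPs]\label{ex:mdp}
Partition $S$ states into layers of sizes $S_1=1$ and $S_{h+1}\le AS_h$. Each action leads at random to the next layer or to one of two additional absorbing states, which give total reward $1$ and $0$. Let $\Theta$ contain all such MDPs, and use singleton cells. With $S,A,k,K$ fixed and $\log^2N\ll\beta\ll N$,
\[
\Up_k\ \sim\ \Psi_{k,K}(\beta/N)\ \sim\ \sqrt{\frac{(A-1)S\,\beta}{2kN}} .
\]
\end{example}

\section{Downstream Learning over Arbitrary Base Classes}

\subsection{Theoretical Guarantee for One Target Task}

For transfer to a new task, the factor of two disappears at every rate.

\begin{theorem}\label{thm:down}
For every base class and every family of cells, under Assumption~\ref{ass},
\[
(1-5\delta)\,\Psi_{k,K}(R)-\frac5N\ \le\ \Down_{k,K}\ \le\ \Psi_{k,K}(R).
\]
\end{theorem}

Without sources, the minimax risk on the target is $\rho_K=\sup_\mu L_K(\mu)$. Define
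\[
R^*=\lim_{\xi\downarrow0}\ \inf\{I_k(\mu):L_K(\mu)\ge\rho_K-\xi\}.
\]

\begin{corollary}[Threshold for a benefit]\label{cor:threshold}
Fix $R>0$. If $R<R^*$, then $\Down_{k,K}\le\Psi_{k,K}(R)<\rho_K$ for all $N$. If $R>R^*$, then $\Down_{k,K}\to\rho_K$ as $N\to\infty$.
\end{corollary}

\textbf{When transfer is guaranteed to help.} The rate must be compared with the information that $k$ episodes can extract from a least favorable prior. This can be far below the entropy of one task. Consider the $m$ Bernoulli bandits in which one arm has mean $1/2+\Delta$ and the rest have mean $1/2$. One task has entropy $\log m$. The uniform prior is least favorable by symmetry, so $R^*=O(k\Delta^2/m)$ as $\Delta\to0$. Thus a joint class can have an arbitrarily small fraction of the entropy $N\log m$ and, in the limit, give no benefit.

\subsection{Theoretical Guarantee for a Stream of Tasks}

\begin{theorem}\label{thm:life}
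For every base class, family of cells and loss $\ell(\theta,\sigma)\in[0,1]$, under Assumption~\ref{ass},
\[
(1-5\delta)\,\Lambda_k(R)-\frac5N\ \le\ \Life_k\ \le\ \Lambda_k(R).
\]
If the order of the tasks is fixed and known in advance, the worst-case minimax loss is still at least $(1/2-\delta)\Lambda_k(R)-5/N$.
\end{theorem}

\textbf{An operational meaning for the DEC.} Take singleton cells, and let $P^\sigma_\theta$ be the law of the data of a plan. Then $I(\mu,\sigma)=\inf_Q\E_\mu\KL(P^\sigma_\theta\|Q)$, and minimax duality gives
\[
\Phi_k(\lambda)=\sup_{(Q^\sigma)}\ \inf_{p}\ \sup_{\theta\in\Theta}\ \E_{\sigma\sim p}\big[\ell(\theta,\sigma)-\lambda\KL(P^\sigma_\theta\|Q^\sigma)\big].
\]
Here $p$ is a distribution on plans and each $Q^\sigma$ has full support. This is the DEC of \citet{foster21}, with Kullback--Leibler divergence and unrestricted reference. Theorem~\ref{thm:life} says that the total regret bound $\inf_\lambda\{N\Phi_k(\lambda)+\lambda\log|\TB|\}$ is asymptotically attained for \emph{every} base class.

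\subsection{Examples in Downstream Learning}

By Theorem~\ref{thm:down}, the formula in Example~\ref{ex:mdp} also gives $\Down_{k,K}$. The next two examples concern streams with $k=1$ and $\log^2N\ll\beta\ll N$.

\begin{example}[Contextual bandits and expert advice]\label{ex:bandit}
Let $\Theta$ contain all Bernoulli bandits with a fixed number $A$ of arms. Use singleton cells, and let the loss be the regret of the arm played. Then
\[
N\cdot\Life_1\ \sim\ \sqrt{(A-1)N\beta/2},
\]
even for a fixed order of tasks. With $\beta=\log M$, the same expression is the asymptotic minimax regret for bandits with $M$ experts, each recommending one arm, and obliviously chosen rewards in $[0,1]$.
\end{example}

\begin{example}[Costly inspection]\label{ex:inspect}
A hidden state equals $1$ with probability $\theta\in[0,1]$ and $0$ otherwise. Guessing $0$ has loss $(2\theta-1)_+$, guessing $1$ has loss $(1-2\theta)_+$, and neither reveals anything. Inspecting has loss $1$ and reveals the state. With singleton cells,
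\[
N\cdot\Life_1\ \sim\ \tfrac32\,N^{2/3}\beta^{1/3}.
\]
\end{example}

\section{Conclusion}

What the entropy of a joint model class guarantees is determined by the trade-off between loss and information in a single task. We have identified this guarantee to leading order for downstream and lifelong learning over arbitrary base classes. Two gaps remain, each a factor of two. One concerns the number of upstream episodes when the rate is not small compared with the risk, or when the cells are large. The other concerns lifelong regret under a fixed order of tasks. We have not determined the exact constant in either case.

\newpage
\appendix
\begin{center}{\Large\bfseries Supplementary Materials}\end{center}

\section{Analysis of Random Joint Classes}

Assumption~\ref{ass} is in force in this section. Note that $e^B=N^2|\Yc|^{k+K}\ge8$, so $B\ge2$.

Assign a prior $\mu_x$ to each task. Under $\Pb_\ind$, the pairs $(U_x,\theta_x)\sim\mu_x$ are independent. Write the collected data as $z=(z_x)_{x\in\Xc}$, where $z_x$ lists the trajectories seen on task $x$. For a list $y$, let $P_\theta(y)$ be the product of $P_\theta(\tau)$ over its entries, and let $P_\mu(y)=\E_\mu P_\theta(y)$.

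The learner's choices cancel in Bayes' rule. Given $z$, the pairs are therefore still independent, and the law of the $x$-th is $\mu_x$ reweighted by $P_\theta(z_x)$. Define
\[
\imath_x(u)=\log\frac{\mu_x(U=u\mid z_x)}{\mu_x(U=u)}
=\log\frac{\E_{\mu_x}[P_\theta(z_x)\mid U=u]}{P_{\mu_x}(z_x)},
\qquad G_x=\E_\ind[\imath_x(U_x)\mid z]\ge0 .
\]
If a plan $\sigma$ is run on task $x$, then $\E_\ind G_x=I(\mu_x,\sigma)$.

Call $z_x$ \emph{rare} if $P_{\mu_x}(z_x)<e^{-B}$. Otherwise $\imath_x\le B$ and $G_x\le B$. A plan produces a list $y$ with probability at most $P_{\mu_x}(y)$. Hence, after $k$ episodes on $x$,
\begin{equation}\label{eq:rare}
\Pb_\ind(z_x\text{ is rare})\le|\Yc|^ke^{-B}\le N^{-2}.
\end{equation}
This also holds for interleaved episodes, since the other tasks only supply independent randomness.

Call $z$ \emph{light} if no $z_x$ is rare and $\sum_xG_x\le(1-2\delta)\beta$. The main lemma says that a joint class of entropy $\beta$ can be as hard as independent tasks for as long as the data are light.

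\begin{lemma}[Coding lemma]\label{lem:code}
Suppose that $\log|\Xc|\le e^B$. There is a distribution $\Pb_\code$ on a joint class of entropy at most $\beta$ with the following property. Every randomized procedure that runs at most $Nk$ episodes, and then names a task $X$ and a plan $\sigma\in\Sigma_K$, satisfies
\[
\E_\code\,\ell(\theta_X,\sigma)\ \ge\ \E_\ind\big[\ell(\theta_X,\sigma)\mathbf 1\{z\text{ is light}\}\big]-\frac2N .
\]
The procedure may depend on $\Pb_\code$.
\end{lemma}

\begin{proof}
For a box $\ub$ and data $z$, put $\imath(\ub;z)=\sum_x\imath_x(u_x)$. Let $\mathbf U=\prod_xU_x$.

\emph{Step 1: light data seldom favor the true box by much.} Condition on a light $z$. The variables $\imath_x=\imath_x(U_x)$ are independent and at most $B$. They have means $G_x$ and satisfy $\E e^{-\imath_x}\le1$. By Lemma~\ref{lem:scalar},
\[
\E\imath_x^2\le(B+2)\,\E[\imath_x+e^{-\imath_x}-1]\le2BG_x .
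\]
Take $t=\delta/(2B)$. Since $e^s\le1+s+s^2$ for $s\le1$, we get $\E e^{t\imath_x}\le\exp(t(1+\delta)G_x)$. Also $(1+\delta)\sum_xG_x\le(1-\delta)\beta$. By Markov's inequality, $\imath(\mathbf U;z)$ exceeds $(1-\delta)\beta+t^{-1}\log N$ with probability at most $1/N$. Assumption~\ref{ass} makes this level at most $\beta-5B$. Thus
\begin{equation}\label{eq:tail}
\Pb_\ind\big(\imath(\mathbf U;z)>\beta-5B\mid z\big)\le1/N .
\end{equation}

\emph{Step 2: one code works for all data.} For a light $z$, a task $x$ and a plan $\sigma$, define
\[
F(\ub)=e^{\imath(\ub;z)}\,\mathbf 1\{\imath(\ub;z)\le\beta-5B\}\;\E_{\mu_x}[\ell(\theta,\sigma)\mid U=u_x,z_x],
\]
with $F(\ub)=0$ if the first factor vanishes. That factor is the density of the posterior law of $\mathbf U$ with respect to its prior law. Under the prior law, \eqref{eq:tail} therefore gives
\[
\E F\ge\E_\ind[\ell(\theta_x,\sigma)\mid z]-1/N,\qquad \E F^2\le e^{\beta-5B}.
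\]
Draw $M=\lfloor e^\beta\rfloor$ boxes $\ub^1,\dots,\ub^M$ independently from the prior law. By Lemma~\ref{lem:scalar},
\begin{equation}\label{eq:good}
\frac1M\sum_{j=1}^MF(\ub^j)\ge\E_\ind[\ell(\theta_x,\sigma)\mid z]-\frac2N
\end{equation}
fails with probability at most $\exp(-Me^{5B-\beta}/(2N^2))\le\exp(-e^{4B}/4)$.

We now count the triples $(z,x,\sigma)$. A policy has at most $2|\Yc|/A$ decision points, so $\log|\Pi|\le|\Yc|$ and $\log|\Sigma_K|\le2|\Yc|^{K+1}\le e^B$. There are at most $(|\Xc||\Yc|+1)^{Nk}$ possible data sets. The logarithm of the number of triples is thus at most
\[
Nk\cdot2e^B+e^B+e^B\le4e^{2B}<e^{4B}/4 .
\]
By a union bound, some choice of boxes satisfies \eqref{eq:good} for all triples with $z$ light. Fix this choice. Under $\Pb_\code$, draw $j$ uniformly from $[M]$, and then draw $\theta_x\sim\mu_x(\cdot\mid U=u_x^j)$ independently over $x$. The support is covered by $M$ boxes.

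\emph{Step 3: summing over the outcomes of a procedure.} Given $\tb$, the procedure ends with $(z,x,\sigma)$ with probability $w(z,x,\sigma)\prod_{x'}P_{\theta_{x'}}(z_{x'})$, where $w\ge0$ does not depend on $\tb$. Average over $\tb\sim\Pb_\code$ and discard nonnegative terms. This gives
\[
\E_\code\,\ell(\theta_X,\sigma)\ge\sum_{z\text{ light},\,x,\,\sigma}
\Big(w(z,x,\sigma)\prod_{x'}P_{\mu_{x'}}(z_{x'})\Big)\frac1M\sum_{j=1}^MF(\ub^j).
\]
The factor in parentheses is $\Pb_\ind(z,x,\sigma)$. Applying \eqref{eq:good} finishes the proof.
\end{proof}

The next lemma shows that interleaving does not extract extra information from independent tasks.

\begin{lemma}\label{lem:light}
Suppose that a learner runs $k$ episodes on each of $N$ independent tasks, in any adaptive order. If $\sum_xI_k(\mu_x)\le(1-4\delta)\beta$, then the final data are light with probability at least $1-2/N$. The same holds if the priors are drawn independently and revealed to the learner, and $\sum_x\E I_k(\mu_x)\le(1-4\delta)\beta$.
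\end{lemma}

\begin{proof}
Let $t=\delta/B$ and $f_x=\exp(t\min(G_x,B))$, evaluated after $k$ episodes. Then $f_x\le1+t(1+\delta)G_x$. For a list $y$ of length at most $k$, let $h_x(y)$ be the largest conditional expectation of $f_x$ over all ways to continue on task $x$. We have $h_x(\emptyset)\le1+t(1+\delta)I_k(\mu_x)$.

Each episode changes one factor of $\prod_xh_x(z_x)$ and does not increase it in conditional expectation. Hence
\[
\E\prod_xf_x\le\prod_x\big(1+t(1+\delta)\E I_k(\mu_x)\big)\le e^{t(1-3\delta)\beta}.
\]
For random priors, we first condition on them and then use their independence. By Markov's inequality, $\sum_x\min(G_x,B)>(1-2\delta)\beta$ has probability at most $e^{-\delta^2\beta/B}\le1/N$. By \eqref{eq:rare}, a rare list occurs with probability at most $1/N$.
\end{proof}

\section{Properties of the Single-task Quantities}

A point-mass prior has zero information. The suprema in \eqref{eq:Psi} and \eqref{eq:Lambda} are therefore nonnegative, which implies
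\begin{equation}\label{eq:scale}
\Psi_{k,K}(cR)\ge c\,\Psi_{k,K}(R),\qquad\Lambda_k(cR)\ge c\,\Lambda_k(R)\qquad(0<c\le1).
\end{equation}

\begin{lemma}\label{lem:dual}
For $R>0$, $\Psi_{k,K}(R)$ is the supremum of $\alpha L_K(\mu)+(1-\alpha)L_K(\mu')$ over priors $\mu,\mu'$ and $\alpha\in[0,1]$ such that $\alpha I_k(\mu)+(1-\alpha)I_k(\mu')\le R$.
\end{lemma}

\begin{proof}
Let $\psi(R)$ be the same supremum over weighted averages of any finite number of priors. Clearly $\psi\le\Psi_{k,K}$. The function $\psi$ is finite, concave and nondecreasing on $[0,\infty)$, so it has a supergradient $\lambda\ge0$ at $R$. Every prior satisfies
\[
L_K(\mu)\le\psi(I_k(\mu))\le\psi(R)+\lambda(I_k(\mu)-R).
\]
This gives $\Psi_{k,K}(R)\le\psi(R)$. Two priors suffice, because optimizing finitely many nonnegative weights is a linear program with two constraints.
\end{proof}

Let $\bar I_k(\mu)=\max_{\sigma\in\Sigma_k}I(\theta;Y)$ denote the information about the model itself.

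\begin{lemma}\label{lem:bracket}
Suppose that the cells are $\eta$-brackets.
\begin{enumerate}
\item[(a)] $\sqrt{\Psi_{k,0}(R)}\le\sqrt{\Psi_{k,k}(R)}+\sqrt{R+k\eta}$.
\item[(b)] If $\varphi$ is concave and nondecreasing, and $L_0(\mu)\le\varphi(\bar I_1(\mu))$ for all $\mu$, then $\Psi_{k,k}(R)\le\varphi(R/k+\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Run a $k$-episode plan with the upper endpoint $\overline f$ of a bracket in place of $P_\theta$. The resulting measure has mass at most $(1+\eta)^k$, and it dominates the law of $Y$ under every model in the bracket. After normalization, it is within divergence $k\eta$ of each of these laws. Thus $I(\theta;Y\mid U)\le k\eta$, and
\begin{equation}\label{eq:bar}
\bar I_k(\mu)\le I_k(\mu)+k\eta .
\end{equation}

(a) Take a plan attaining $L_k(\mu)$, with output $\hat\pi(Y)$. Let $p$ be the law of $(\theta,Y)$, and let $q$ be the product of its marginals. The function $f=\ell(\theta,\hat\pi(Y))\in[0,1]$ has $\E_qf\ge L_0(\mu)$. The triangle inequality in $\ell_2$ gives
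\[
\sqrt{L_0(\mu)}\le\sqrt{\E_pf}+\mathtt H(p,q)\le\sqrt{L_k(\mu)}+\sqrt{\bar I_k(\mu)} .
\]
Now apply \eqref{eq:bar}, Lemma~\ref{lem:dual} and Minkowski's inequality.

(b) In episode $i\in[k]$, play the policy most informative about $\theta$ under the current posterior $\mu^{(i)}$. The chain rule gives $\sum_i\E\bar I_1(\mu^{(i)})\le\bar I_k(\mu)$. Also $L_k(\mu)\le\E L_0(\mu^{(i)})$ for each $i$. By Jensen's inequality, $L_k(\mu)\le\varphi(\bar I_k(\mu)/k)$. The claim follows from \eqref{eq:bar}, Lemma~\ref{lem:dual} and concavity.
\end{proof}

\section{Proofs for Upstream Learning: Proof of Theorem~\ref{thm:up}}

In each protocol, the learner has finitely many deterministic strategies and the loss is bounded. By the minimax theorem, the minimax risk equals the supremum of the Bayes risk over finitely supported laws of $\tb$. In the lifelong protocol, this law also includes the adversary's rule. All the upper bounds thus reduce to the Bayesian case, where they use the following fact.

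\begin{lemma}\label{lem:budget}
In Algorithm~\ref{alg}, with any rule for choosing $\sigma_n$ from the past, $\sum_n\E I(\mu_n,\sigma_n)\le\beta$.
\end{lemma}

\begin{proof}
Given $x_n$, the cell $u^J_{x_n}$ is a function of $J$. Hence $\E I(\mu_n,\sigma_n)\le I(J;Y_n\mid x_1,Y_1,\dots,x_n)$. By the chain rule, these terms sum to at most the entropy of $J$, which is at most $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
\emph{Upper bounds.} For every $\lambda\ge0$, Lemma~\ref{lem:budget} gives
\[
\frac1N\sum_n\E L_K(\mu_n)\le\frac1N\sum_n\E\big[L_K(\mu_n)-\lambda I_k(\mu_n)\big]+\lambda R .
\]
Therefore
\begin{equation}\label{eq:upper}
\frac1N\sum_n\E L_K(\mu_n)\le\Psi_{k,K}(R).
\end{equation}
The left side is the Bayes risk of Algorithm~\ref{alg}, so $\Up_{k+K}\le\Psi_{k,K}(R)$. Take $K=k$ and $K=0$, and use Lemma~\ref{lem:bracket}(a).

\emph{Lower bound.} By Lemma~\ref{lem:dual} and \eqref{eq:scale}, for any $K$ and $\xi>0$ there are $\mu,\mu',\alpha$ with
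\begin{equation}\label{eq:two}
\begin{aligned}
\alpha I_k(\mu)+(1-\alpha)I_k(\mu')&\le(1-4\delta)R,\\
\alpha L_K(\mu)+(1-\alpha)L_K(\mu')&\ge(1-4\delta)\Psi_{k,K}(R)-\xi .
\end{aligned}
\end{equation}
Take $K=k$, and label the priors so that $I_k(\mu)\ge I_k(\mu')$. Assign $\mu$ to $\lfloor\alpha N\rfloor$ tasks and $\mu'$ to the rest. The rounding does not increase the average information, and it lowers the average of $L_k$ by at most $1/N$.

Under $\Pb_\ind$, any learner acts on task $x$ as a randomized $k$-episode plan. Its expected loss there is at least $L_k(\mu_x)$. Consider the procedure that runs the learner, draws $X$ uniformly from $[N]$, and names a plan that always outputs the learner's policy for $X$. By Lemmas~\ref{lem:code} and~\ref{lem:light}, the learner's average loss under $\Pb_\code$ is at least
\[
\frac1N\sum_xL_k(\mu_x)-\frac4N\ \ge\ (1-4\delta)\Psi_{k,k}(R)-\xi-\frac5N .
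\]
The code does not depend on the learner. Let $\xi\downarrow0$.
\end{proof}

\section{Downstream Learning: Proofs of Theorems~\ref{thm:down} and~\ref{thm:life}}

\subsection{Proof of Theorem~\ref{thm:down} and Corollary~\ref{cor:threshold}}

\emph{Upper bound.} Run Algorithm~\ref{alg} on the sources, omitting Line~\ref{line:solve}. Draw $n$ uniformly from $[N]$. On the target, use the Bayes $K$-episode plan given the first $n-1$ sources. The target and $x_n$ have the same law, and each is independent of those sources and of $\tb$. The Bayes risk is therefore the left side of \eqref{eq:upper}.

\emph{Lower bound.} Choose $\mu,\mu',\alpha$ as in \eqref{eq:two}. Form a pool with $N^3$ tasks of prior $\mu$ and $N^3$ tasks of prior $\mu'$. To sample a task, select the first group with probability $\alpha$ and the second otherwise, and then select a member uniformly.

The $N+1$ draws contain a repetition with probability at most $\binom{N+1}2N^{-3}\le1/N$. Under $\Pb_\ind$, replacing repetitions by fresh tasks thus changes the expectation in Lemma~\ref{lem:code} by at most $1/N$. After this replacement, the target's model is independent of the source data given its prior. The expected loss is then at least $\alpha L_K(\mu)+(1-\alpha)L_K(\mu')$. By Lemma~\ref{lem:light}, the source data are light with probability at least $1-2/N$.

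Apply Lemma~\ref{lem:code} to the procedure that makes the draws, runs the learner on the sources, and names the target and the learner's plan for it. The loss under $\Pb_\code$ is at least $(1-4\delta)\Psi_{k,K}(R)-\xi-5/N$. Let $\xi\downarrow0$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
If $R>R^*$, there are priors with $I_k\le R$ and $L_K$ arbitrarily close to $\rho_K$. Hence $\Psi_{k,K}(R)=\rho_K$, and Theorem~\ref{thm:down} applies with $\delta\to0$.

If $R<R^*$, choose $R_1\in(R,R^*)$ and $\xi>0$ such that $L_K(\mu)\ge\rho_K-\xi$ implies $I_k(\mu)\ge R_1$. With $\lambda=\xi/R_1$, every prior has $L_K(\mu)-\lambda I_k(\mu)\le\rho_K-\xi$. Thus $\Psi_{k,K}(R)\le\rho_K-\xi(1-R/R_1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:life}}

Write $\Phi=\Phi_k$ and $v=\Lambda_k(R)\in[0,1]$.

\emph{Upper bound.} Replace Lines~\ref{line:probe} and~\ref{line:solve} by a single plan $\sigma_n$ minimizing $L(\mu_n,\sigma)-\lambda I(\mu_n,\sigma)$. Then $L(\mu_n,\sigma_n)\le\Phi(\lambda)+\lambda I(\mu_n,\sigma_n)$. Sum over $n$, use Lemma~\ref{lem:budget}, and optimize $\lambda$. This argument also applies to bounded losses of either sign.

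\emph{The adversary.} For each $\lambda\ge0$, fix a prior $\mu^\lambda$ such that
\begin{equation}\label{eq:price}
L(\mu^\lambda,\sigma)\ge\Phi(\lambda)+\lambda I(\mu^\lambda,\sigma)-1/N\qquad\text{for all }\sigma\in\Sigma_k .
\end{equation}
Put $R'=(1-4\delta)R$ and $\kappa=Nv/(2\delta^2\beta^2)$. By \eqref{eq:scale},
\begin{equation}\label{eq:line}
\Phi(\lambda)+\lambda R'\ge(1-4\delta)v\qquad\text{for all }\lambda\ge0 .
\end{equation}
The pool consists of all sequences of fewer than $N$ elements of $\Yc^k$, so $\log|\Xc|\le Nk\log|\Yc|\le e^B$. The adversary presents $x_n=(Y_1,\dots,Y_{n-1})$. This task has prior $\mu^{\lambda_n}$, where
\[
Q_1=0,\qquad\lambda_n=\kappa Q_n,\qquad g_n=\min(G_{x_n},B),\qquad Q_{n+1}=(Q_n+g_n-R')_+ .
\]
Set $g_n=B$ for data of probability zero. The price $\lambda_n$ thus rises when the learner gains information faster than $R'$. It is a function of $x_n$, so the priors of the whole pool are fixed in advance. Let $\Pb_\code$ be the distribution that Lemma~\ref{lem:code} gives for this pool.

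\emph{Reduction to independent tasks.} Let $T$ be the first $n$ for which $Y_n$ is rare or $Q_{n+1}>2\delta\beta$, and let $T=N$ if there is none. For $n\le T$,
\[
\sum_{i<n}g_i\le(n-1)R'+Q_n\le(1-2\delta)\beta,
\]
so the data before task $n$ are light. For each $n$, apply Lemma~\ref{lem:code} to the procedure that runs the learner and the adversary through $n-1$ tasks and names $(x_n,\sigma_n)$.

The event $\{n\le T\}$ is determined before task $n$. Under $\Pb_\ind$ that task is independent of the past, so the conditional mean of $g_n$ is at most $I(\mu^{\lambda_n},\sigma_n)$. Summing over $n$ and using \eqref{eq:price}, we obtain
\begin{equation}\label{eq:W}
\E_\code\sum_{n=1}^N\ell(\theta_{x_n},\sigma_n)\ \ge\ \E_\ind W-3,
\qquad W=\sum_{n\le T}\big(\Phi(\lambda_n)+\lambda_ng_n\big)\ge0 .
\end{equation}

\emph{The queue.} We claim that
\begin{equation}\label{eq:queue}
\sum_{n\le T}Q_n(g_n-R')\ge\tfrac12Q_{T+1}^2-B\beta .
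\end{equation}
If $R'\ge B$, then every $Q_n$ vanishes and the claim is clear. Otherwise $(g_n-R')^2\le B(g_n+R')$, and hence
\[
Q_{n+1}^2\le Q_n^2+2Q_n(g_n-R')+B(g_n+R').
\]
Sum over $n\le T$. Since $\sum_{n\le T}g_n\le(1-2\delta)\beta+B\le\beta$ and $TR'\le\beta$, this proves \eqref{eq:queue}.

Assumption~\ref{ass} gives $\kappa B\beta\le\delta Nv$. Combining \eqref{eq:line} and \eqref{eq:queue} yields
\[
W\ \ge\ T(1-4\delta)v+Nv\Big(\frac{Q_{T+1}}{2\delta\beta}\Big)^2-\delta Nv .
\]
If no $Y_n$ is rare, then $T=N$ or $Q_{T+1}>2\delta\beta$. In both cases $W\ge(1-5\delta)Nv$. By \eqref{eq:rare}, this happens with probability at least $1-1/N$. The right side of \eqref{eq:W} is therefore at least $(1-5\delta)Nv-4$. Divide by $N$.

\emph{Fixed order.} Take the pool $[N]$, and give every task the prior $\mu^\lambda$ with $\lambda=v/(2R)$. The definition of $v$ gives $\Phi(\lambda)\ge v/2$. Let $T$ be the first task after which the data are not light, and let $T=N$ if there is none. Inequality \eqref{eq:W} holds as before, with $\lambda_n=\lambda$. If no $Y_n$ is rare, then $T=N$ or $\sum_{n\le T}g_n>(1-2\delta)\beta$. In both cases $W\ge(1-2\delta)Nv/2$, and we conclude as above. \qed

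\section{Proofs for the Examples}\label{app:ex}

\begin{proof}[Proof of Example~\ref{ex:psr}]
\citet{chen23} prove the following bound on the explorative DEC of such a class, with $d$ as stated. For every distribution $\mu$ on $\Theta$ and every $\gamma>0$, there are distributions $p,p'$ on policies such that
\[
\E_{\pi\sim p}\,\ell(\theta,\pi)\le\frac d\gamma+\gamma\,\E_{\pi\sim p'}\E_{\theta'\sim\mu}\mathtt H^2(P_\theta^\pi,P_{\theta'}^\pi)\qquad\text{for all }\theta\in\Theta .
\]
Comparing both models with their mixture gives, for every $\pi$,
\begin{equation}\label{eq:pair}
\E_{\theta,\theta'\sim\mu}\mathtt H^2(P^\pi_\theta,P^\pi_{\theta'})\le4\bar I_1(\mu).
\end{equation}
Average the first inequality over $\theta\sim\mu$ and optimize $\gamma$. This gives $L_0(\mu)\le4\sqrt{d\bar I_1(\mu)}$, so Lemma~\ref{lem:bracket}(b) applies.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:mdp}]
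Let $D=(A-1)S$. Implicit constants may depend on $S,A,H,k,K$.

\emph{Lower bound on $\Psi_{k,K}$.} Give each noninitial state its own incoming deterministic state-action pair, which the layer sizes permit. The remaining $AS-(S-1)=D+1$ pairs lead directly to absorption. Each gives reward $1$ with probability $1/2$, except for a uniformly random one, which does so with probability $1/2+\Delta$. Call this prior $\mu_\Delta$. It describes a bandit with $D+1$ arms.

After a bounded number of episodes, the posterior is within $O(\Delta)$ of uniform. An arm that is best with posterior probability $p$ yields information $(1+O(\Delta))\,2p(1-p)\Delta^2$. Hence
\begin{equation}\label{eq:needle}
L_K(\mu_\Delta)=(1+O(\Delta))\frac{D\Delta}{D+1},\qquad
I_k(\mu_\Delta)=(1+O(\Delta))\frac{2kD\Delta^2}{(D+1)^2}.
\end{equation}
Choose $\Delta$ with $I_k(\mu_\Delta)=R$. Then $\Psi_{k,K}(R)\ge(1-o(1))\sqrt{DR/(2k)}$ as $R\to0$.

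\emph{Upper bound on $\Psi_{k,K}$.} We show that, uniformly over priors,
\begin{equation}\label{eq:local}
L_0(\mu)\le\sqrt{D\iota/2}+O(\iota^{3/5}),\qquad\text{where }\iota=I_1(\mu).
\end{equation}
Since $\Psi_{k,K}\le\Psi_{k,0}$, the two parts of Lemma~\ref{lem:bracket} then give the matching upper bound. Theorem~\ref{thm:up} then gives the claim for $\Up_k$.

We may assume that $\iota$ is positive and small. Sum \eqref{eq:pair} over $\pi\in\Pi$. There is then a model $\theta_0$ such that $h_\theta=\max_\pi\mathtt H(P_\theta^\pi,P_{\theta_0}^\pi)$ has $\E h_\theta^2=O(\iota)$. Also, Pinsker's inequality gives $\operatorname{Var}_\theta V_\theta^\pi\le\iota/2$ for every $\pi$.

Condition the prior on $h_\theta\le\iota^{1/5}$. This removes probability $O(\iota^{3/5})$, so it changes $L_0$ by at most that amount. Under the conditioned prior we still have
\[
\E h_\theta^2=O(\iota),\qquad\operatorname{Var}_\theta V_\theta^\pi\le(1+O(\iota^{3/5}))\,\iota/2 .
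\]

Let $\pi_\theta$ be optimal at every state of $\theta$, and let $\Gamma_\theta(s,a)=V^*_\theta(s)-Q^*_\theta(s,a)\in[0,1]$. The loss $\ell(\theta,\pi)$ is the expectation of $\sum_h\Gamma_\theta(s_h,a_h)$ under $P_\theta^\pi$. Let $\tilde\ell(\theta,\pi)$ be the expectation of the same sum under $P_{\theta_0}^\pi$. Then
\[
\tilde\ell(\theta,\pi)=\langle q^\pi,\Gamma_\theta\rangle,\qquad\tilde\ell(\theta,\pi_\theta)=0,
\]
where $q^\pi$ is the state-action occupancy vector in $\theta_0$. These vectors satisfy $S$ independent flow equations, so they lie in an affine space of dimension $D$.

Draw $\theta,\theta'$ independently from the conditioned prior, and evaluate $\ell$ and $\tilde\ell$ at $(\theta,\pi_{\theta'})$. We have $\ell\le2(h_\theta+h_{\theta'})\le4\iota^{1/5}$. The triangle inequality in $\ell_2$ gives $|\ell^{1/2}-\tilde\ell^{1/2}|\le\sqrt H\,h_\theta$. It follows that $|\ell-\tilde\ell|=O(\iota^{1/10}h_\theta)$, and so
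\begin{equation}\label{eq:lin}
\|\ell-\tilde\ell\|_{L^2}=O(\iota^{3/5}).
\end{equation}

Let $\mathcal C$ center a function of $(\theta,\theta')$ in each argument. This is an orthogonal projection in $L^2$, and it annihilates functions of one argument. Lemma~\ref{lem:cov}, with $\mathbf a=q^{\pi_\theta}$ and $\mathbf b=-\Gamma_\theta$, gives $\E\tilde\ell\le\sqrt D\,\|\mathcal C\tilde\ell\|_{L^2}$. Since $\ell=V_\theta^{\pi_\theta}-V_\theta^{\pi_{\theta'}}$, we also have $\|\mathcal C\ell\|_{L^2}^2\le\max_\pi\operatorname{Var}_\theta V^\pi_\theta$. Together with \eqref{eq:lin}, these bounds give $\E\ell\le\sqrt{D\iota/2}+O(\iota^{3/5})$. As $L_0\le\E\ell$, this proves \eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:bandit}]
\emph{Upper bound.} We treat both problems together. Let each cell $U$ recommend an arm $a(U)$, and let the loss of arm $a$ be $\theta_{a(U)}-\theta_a$. For singleton cells the recommendation is an optimal arm. For expert advice, a model consists of a mean vector and a recommendation, and a cell fixes only the recommendation. A task is a round together with its advice vector, so each expert defines one box. Rewards in $[0,1]$ can be rounded to Bernoulli variables with the same means.

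Play $a(U')$, where $U'$ is an independent copy of $U$. Apply Lemma~\ref{lem:cov} with $\mathbf a$ the indicator vector of $a(U)$ and $\mathbf b=\E[\theta\mid U]$. With Pinsker's inequality, this gives
\[
\E L(\mu,a(U'))\le\sqrt{(A-1)\,\E_{U'}\operatorname{Var}_U(\mathbf b_{a(U')})}\le\sqrt{\tfrac{A-1}2\,\E I(\mu,a(U'))} .
\]
Hence $\Phi_1(\lambda)\le(A-1)/(8\lambda)$ and $\Lambda_1(R)\le\sqrt{(A-1)R/2}$. Now use the upper bound of Theorem~\ref{thm:life}, which allows signed losses.

\emph{Lower bound.} Give $N$ tasks the prior $\mu_\Delta$ of \eqref{eq:needle} with $D=A-1$, choosing $\Delta$ so that $I_1(\mu_\Delta)=(1-4\delta)R$. Under $\Pb_\ind$, every round has expected regret $(A-1)\Delta/A$. If the final data are light, then so are the data before each round. By Lemmas~\ref{lem:code} and~\ref{lem:light}, the total regret under $\Pb_\code$ is at least $N(A-1)\Delta/A-4$. As $\delta,R\to0$, this is $(1-o(1))\sqrt{(A-1)N\beta/2}$.

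For expert advice, let each box of the code be an expert that recommends its own best arms. Random Bernoulli rewards are a mixture of oblivious reward sequences, so the same lower bound holds.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:inspect}]
Here $\Phi_1(\lambda)=\sup_\mu\min\{L_0(\mu),1-\lambda I_1(\mu)\}$. Guessing according to $\E\theta$ and applying Pinsker's inequality gives
\[
L_0(\mu)\le\E|\theta-\E\theta|\le\sqrt{I_1(\mu)/2}.
\]
A positive minimum requires $I_1(\mu)<1/\lambda$, so $\Phi_1(\lambda)\le(2\lambda)^{-1/2}$.

The uniform prior on $\{1/2-\Delta,1/2+\Delta\}$ has $L_0=\Delta$ and $I_1\sim2\Delta^2$. Thus $\Phi_1$ is positive, and it is also nonincreasing. Taking $\Delta=(1-\xi)(2\lambda)^{-1/2}$ for arbitrary $\xi\in(0,1)$ shows that $\Phi_1(\lambda)\sim(2\lambda)^{-1/2}$ as $\lambda\to\infty$. Therefore, as $R\to0$,
\[
\Lambda_1(R)\sim\min_\lambda\{\lambda R+(2\lambda)^{-1/2}\}=\tfrac32R^{1/3}.
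\]
Apply Theorem~\ref{thm:life}.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:scalar}
For all real $s$, $s^2\le(2+s_+)(s+e^{-s}-1)$. If $F_1,\dots,F_M$ are independent copies of $F\ge0$, then for $a>0$,
\[
\Pb\Big(\frac1M\sum_jF_j<\E F-a\Big)\le\exp\Big(-\frac{Ma^2}{2\E F^2}\Big).
\]
\end{lemma}

\begin{proof}
For $s\le0$ use $e^{-s}\ge1-s+s^2/2$, and for $s\ge0$ use $e^{-s}\ge(2-s)/(2+s)$. For the tail bound, $\E e^{-tF}\le\exp(-t\E F+t^2\E F^2/2)$ for $t\ge0$. Apply Markov's inequality with $t=a/\E F^2$.
\end{proof}

The last lemma is the trace inequality of \citet{rvr16}, in centered form.

\begin{lemma}\label{lem:cov}
Let $\mathbf a,\mathbf b$ be bounded random vectors, with $\mathbf a$ in an affine space of dimension $D$. Let $\mathbf a'$ be a copy of $\mathbf a$ independent of both. Then
\[
\E\langle\mathbf a-\E\mathbf a,\mathbf b-\E\mathbf b\rangle\le\sqrt{D\;\E\langle\mathbf a'-\E\mathbf a,\mathbf b-\E\mathbf b\rangle^2}.
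\]
\end{lemma}

\begin{proof}
Let $C$ be the covariance matrix of $\mathbf a$, and let $C^\dagger$ be its pseudoinverse. By Cauchy--Schwarz, the square of the left side is at most
\[
\E\big[(\mathbf a-\E\mathbf a)^\top C^\dagger(\mathbf a-\E\mathbf a)\big]\cdot\E\big[(\mathbf b-\E\mathbf b)^\top C(\mathbf b-\E\mathbf b)\big].
\]
The first factor is $\operatorname{rank}C\le D$. The second is the expectation on the right side of the claim.
\end{proof}

\end{document}
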